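# Propensity score with undetectable factor loadings: how weak can a confounding factor be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting by a propensity score that is logistic in latent factor loadings identifies the average treatment effect on the treated (ATT) with no model for the post-treatment outcome. The loadings are usually estimated by principal components, which requires the confounding factors to be visible before treatment. We show that they need not be visible. Consider $N$ units, $T_0$ pre-treatment periods and standard Gaussian errors. Let $s$ bound from below the smallest eigenvalue of $F'F$, where $F$ is the factor matrix, and put $\rho=\min(s,Ns^2/T_0)$. The ATT can be estimated uniformly at rate $N^{-1/2}$ if and only if $\rho$ is bounded away from zero. It can be estimated consistently if and only if $\rho\ge N^{-o(1)}$. The root-$N$ range includes factors that no test on the pre-treatment panel can reliably detect, and for which principal components remove none of the bias. Our estimator uses successive pre-treatment placebo paths as factors. It allows any mixture of strong and weak factors and needs only an upper bound on their number.

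## 1 Introduction

A policy announcement can give sudden importance to a characteristic that mattered little before. Forino, Mercatanti and Morelli (2025, hereafter FMM) study the stock returns of green bond issuers after the Paris Agreement. They extract loadings from earlier returns by principal component analysis (PCA), fit a logistic propensity score on them, and reweight the control firms. With the three factors chosen by two standard information criteria, the estimated ATT is about $-0.07$. With five factors it is about $-0.04$. Directions that those criteria treat as noise can therefore move the answer. The model of FMM permits this, since it imposes the factor structure only before treatment. A loading may leave almost no trace in the past and still drive both selection and the outcome of interest. In this paper we ask how faint that trace can be.

Most causal methods for factor models need to recover each unit's latent type, or its propensity score and outcome regression. This is true of FMM, and of the nonparametric and doubly robust methods of Feng (2020), Abadie et al. (2024) and Deaner et al. (2026). PCA tolerates moderately weak factors (Bai and Ng, 2023), but it becomes uninformative below a spectral threshold (Baik et al., 2005; Onatski, 2012). There the factor cannot even be detected reliably (Onatski et al., 2013). Hirshberg (2021), Armstrong et al. (2022) and Alexopoulos (2026) accommodate weak factors by bounding the bias they can cause. In our setting that bias is of order one and has to be removed. Imbens et al. (2021) avoid estimating the loadings, but extend the linear factor model to the post-treatment outcome. Closest to our weighting step are McCaffrey et al. (2013) and Wen and Yan (2024), who correct weights for measurement error in a fixed set of covariates. They are given a noisy measurement of each confounder, whereas we do not know which combinations of periods measure it.

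We make two contributions. The first is an estimator that is root-$N$ consistent at any fixed fraction of the spectral threshold. It requires no eigenvalue gap, no external instrument and no lower bound on the strength of selection. The second is a pair of lower bounds which, together with a variant of the estimator, determine the thresholds for root-$N$ estimation and for consistency. To our knowledge, neither threshold was known, and no root-$N$ estimator was available for confounders below the spectral threshold.

Several ingredients are borrowed. The propensity loss is a form of entropy balancing (Hainmueller, 2012) with the measurement error correction of Wen and Yan (2024). The last step is an augmentation in the sense of Robins et al. (1994). Extracting factors with the help of a target or of external weights follows Kelly and Pruitt (2015) and Fan and Liao (2022), and side information is known to help below spectral thresholds in block models (Mossel and Xu, 2016). Our iteration is a noisy, nonlinear relative of conjugate gradients (Hestenes and Stiefel, 1952). The main new step is to show that it terminates with bounded coefficients, uniformly over the model, although its directions need not estimate the factors consistently.

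Section 2 exhibits an undetectable confounder. Section 3 gives the model and the estimator, Section 4 the thresholds, and Section 5 concludes. Proofs are in the Appendix.

## 2 Undetectable factors

Let the loadings $\lambda_i$ be independent fair signs, and let the factor values $F_t$ be independent fair signs multiplied by $\sqrt{s/T_0}$. Before treatment, $Y_{i,t}=\lambda_iF_t+\xi_{i,t}$ with independent standard Gaussian errors. Unit $i$ is treated with probability $1/(1+e^{-\lambda_i})$. Both of its potential outcomes at time $T=T_0+1$ equal $\lambda_i$. The factor is thus nearly dormant until the treatment date, and the ATT is zero.

**Proposition 2.1.** *Let $N,T_0\to\infty$ with $Ns^2/T_0\le c_0<1$.*

*(a) The law of the pre-treatment panel is contiguous to that of pure noise. Hence no test for the factor based on this panel has size tending to zero and power tending to one.*

*(b) If $\hat\lambda\in\mathbb R^N$ is any function of the pre-treatment panel with $\sum_i\hat\lambda_i^2=N$, then $N^{-1}\sum_i\hat\lambda_i\lambda_i=O_p(N^{-1/4})$.*

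*(c) With any fixed number of principal components, the estimator of FMM converges in probability to $2\tanh(1/2)\approx0.92$, the limit of the unadjusted difference in means.*

Parts (a) and (b) are instances of known results (Onatski et al., 2013; Banks et al., 2018). Appendix A.3 gives a short proof of all three parts.

The following heuristic suggests a way around the problem. The treated-minus-control path of pre-treatment means, $D$, is a multiple of $F$ plus noise of squared length about $T_0/N$. For a unit not used in computing $D$,
$$\sum_tD_tY_{i,t}=(D'F)\lambda_i+\mathcal N(0,|D|^2).$$
The signal-to-noise ratio is of order $s^2/(s+T_0/N)\asymp\min(s,Ns^2/T_0)$, and nothing special happens to it at the spectral threshold. A constant ratio does not reveal $\lambda_i$, but it does permit an unbiased estimate of the odds $e^{\lambda_i}$. With several factors one path is not enough, and with weak selection a path may carry little signal. The next section deals with both difficulties.

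## 3 The methodology

### 3.1 Setup and assumptions

For each unit we observe the history $Y_i=(Y_{i,1},\dots,Y_{i,T_0})'$, a treatment indicator $Z_i$, and the outcome $V_i=Y_{i,T}$. The estimand is
$$\tau=\mathbb E[V_i(1)-V_i(0)\mid Z_i=1].$$
We write $|\cdot|$ for the Euclidean and operator norms. The constants $\bar r\ge1$ and $B\ge3$ are fixed, while $T_0$ and $s>0$ may depend on $N$ in any way.

**Assumption 3.1.** *Random sampling and stable treatment values.*

The vectors $(\lambda_i,\xi_i,Z_i,V_i(0),V_i(1))$ are i.i.d., and $V_i=V_i(Z_i)$.

**Assumption 3.2.** *Pre-treatment factor model of strength at least $s$.*

For an unknown nonrandom $T_0\times r$ matrix $F$, with $1\le r\le\bar r$,
$$Y_i=F\lambda_i+\xi_i,\qquad F'F\succeq sI_r .$$
The error $\xi_i\sim\mathcal N(0,I_{T_0})$ is independent of $(\lambda_i,Z_i,V_i(0),V_i(1))$. This is the error law of FMM's baseline simulation, and their normalisation corresponds to $s=T_0$. Here the eigenvalues of $F'F$ may coincide or may differ by arbitrary factors.

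**Assumption 3.3.** *Moments.*

With $u_i=(1,\lambda_i')'$,
$$\mathbb E[u_iu_i']\succeq B^{-1}I,\qquad \mathbb E\exp(|\lambda_i|^2/B^2)\le2,\qquad \mathbb EV_i(z)^4\le B\quad(z=0,1).$$

**Assumption 3.4.** *Latent ignorability.*

We have $(V_i(0),V_i(1))\perp Z_i\mid\lambda_i$. The dependence of the outcomes on $\lambda_i$ is otherwise unrestricted.

**Assumption 3.5.** *Logistic propensity score.*

For some $|\beta|\le B$, $\Pr(Z_i=1\mid\lambda_i)=1/(1+e^{-\beta'u_i})$.

Let $\mathcal P_N$ be the class of laws satisfying these assumptions, and define
$$\rho_N=\min\{s,\;Ns^2/T_0\}. \tag{3.1}$$

### 3.2 Estimation strategy

Divide the units into $4\bar r+9$ folds of size $n=\lfloor N/(4\bar r+9)\rfloor$. Each operation below uses a new fold, and $\mathbb P_n$ denotes the average over that fold. There are three steps.

**Step 1: the visible factors.** Let the columns of $Q$ be an orthonormal basis for the span of the histories in the first fold. For every other unit put $X_i=(1,Y_i'Q)'$, a vector of dimension $p\le n+1$. Given $Q$,
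$$X_i=Gu_i+\varepsilon_i,\qquad G=\operatorname{diag}(1,Q'F),\qquad\varepsilon_i\sim\mathcal N(0,J),\qquad J=\operatorname{diag}(0,I).$$
Form the $n\times p$ matrix with rows $X_i'$ from the second fold. Let $\mathcal D_0$ be the span of its right singular vectors with singular value above $4\sqrt n$, and let $\Pi$ be the orthogonal projection onto $\mathcal D_0$. This space may be $\{0\}$.

**Step 2: placebo paths as factors.** Define $w(b)=\exp(b'X-b'Jb/2)$. Shifting the Gaussian mean gives, for any polynomial $f$,
$$\mathbb E[w(b)f(X-Jb)\mid u,Z,V]=e^{b'Gu}\,\mathbb E[f(X)\mid u]. \tag{3.2}$$
Thus $w(b)$ is unbiased for the odds of treatment whenever $G'b=\beta$.

Put $\|b\|_n^2=\mathbb P_n(b'X)^2$ and $\Phi(t)=\exp(t^3)$. For a loss $\ell$, run the following routine for $k=0,\dots,\bar r+1$.

1. On a new fold, let $\hat b_k$ minimise $\mathbb P_n\ell(b)+n^{-1/2}\Phi(\|b\|_n)^2$ over $b\in\mathcal D_k$.
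2. If $k\le\bar r$, compute $D_k=-(I-\Pi)\mathbb P_n\nabla\ell(\hat b_k)$ on another new fold, and set $\mathcal D_{k+1}=\mathcal D_k+\operatorname{span}(D_k)$.

The output is $\hat b_{\bar r+1}$. We first apply the routine to
$$\ell^{ps}(b)=(1-Z)w(b)-Zb'X$$
and call the output $\hat b$. For this loss,
$$-\mathbb P_n\nabla\ell^{ps}(b)=\mathbb P_n[ZX-(1-Z)w(b)(X-Jb)].$$
Apart from scale, the change of basis and the correction $Jb$, this is the path of pre-treatment placebo effects that FMM plot as a diagnostic. The routine adds each such path to the model as a factor.

**Step 3: the ATT.** Put $\tilde X=X-J\hat b$. Run the routine again, starting from $\mathcal D_0$, with
$$\ell^{out}(h)=(1-Z)w(\hat b)\left\{\tfrac12(h'\tilde X)^2-\tfrac12h'Jh-Vh'\tilde X\right\},$$
and call the output $\hat h$. This fits a linear projection of the outcome on the loadings, and does not assume that the outcome is linear. On $m\le n$ units of the last fold, compute
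$$\varphi=Z(V-\hat h'X)-(1-Z)w(\hat b)(V-\hat h'\tilde X),$$
$$\hat\tau=\frac{\mathbb P_m\varphi}{\mathbb P_mZ},\qquad \widehat{se}^{\,2}=\frac{\mathbb P_m(\varphi-\hat\tau Z)^2}{m(\mathbb P_mZ)^2}. \tag{3.3}$$
The procedure does not use $s$, $r$ or $B$.

**Theorem 3.1.** *Suppose that $\liminf_N\rho_N>0$.*

*(a) With $m=n$,*
$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \sup_{\mathcal P_N}\Pr\big(\sqrt N|\hat\tau-\tau|>M\big)=0 .$$

*(b) If $m\to\infty$ and $m/N\to0$, however slowly, then $\widehat{se}=O_p(m^{-1/2})$ and $(\hat\tau-\tau)/\widehat{se}\xrightarrow{d}\mathcal N(0,1)$. This holds uniformly over the members of $\mathcal P_N$ with $\operatorname{Var}(V_i(1)\mid\lambda_i)\ge1/B$.*

Appendix A.1 contains the proof.

**Remark 3.1 (Below the spectral threshold).** In Section 2, take $T_0=N$ and any fixed $s\in(0,1)$. Then $\rho_N=s$, so Proposition 2.1 and Theorem 3.1 both apply. The confounder cannot be reliably detected in the pre-treatment panel, yet its bias is removed at the parametric rate.

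**Remark 3.2 (Unknown error variance).** Let the errors have an unknown fixed variance $\sigma^2>0$, and let $T_0\ge\sqrt N$. On an extra fold with error matrix $\Xi$, the residual sum of squares after $\bar r$ principal components lies between $|\Xi|_F^2-2\bar r|\Xi|^2$ and $|\Xi|_F^2$, where $|\cdot|_F$ is the Frobenius norm. Dividing by $nT_0$ gives $\hat\sigma^2=\sigma^2+O_p(N^{-1/2})$. After the histories are rescaled by $\hat\sigma$, the error variance is $1+O_p(N^{-1/2})$. The resulting changes in means are absorbed by the bounds (A.3), (A.5) and (A.6), so Theorem 3.1 still holds.

## 4 The thresholds for root-$N$ and consistent estimation

The infima below are over all estimators, including those that know $s$ and $r$.

**Theorem 4.1.**

*(a) If $\rho_N\to0$, then for every $M$,*
$$\liminf_N\ \inf_{\tilde\tau}\ \sup_{\mathcal P_N}\Pr\big(\sqrt N|\tilde\tau-\tau|>M\big)\ge\tfrac12 .$$

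*(b) If $\rho_N\le N^{-c}$ for some $c>0$, then for some $\delta>0$,*
$$\liminf_N\ \inf_{\tilde\tau}\ \sup_{\mathcal P_N}\Pr\big(|\tilde\tau-\tau|>\delta\big)\ge\tfrac12 .$$

*(c) If $N^c\rho_N\to\infty$ for every $c>0$, there is an estimator that is consistent uniformly over $\mathcal P_N$.*

The proof is in Appendix A.2. Parts (a) and (b) also apply along subsequences. Together with Theorem 3.1, they show that uniform root-$N$ estimation is possible exactly when
$$s\gtrsim\max\{1,\sqrt{T_0/N}\}.$$
Uniform consistency is possible exactly when the same bound holds up to a factor $N^{o(1)}$. When $T_0\asymp N$, it is therefore enough for root-$N$ estimation that each factor have per-period variance of order $1/N$ relative to the noise.

## 5 Conclusion

Under a logistic propensity score, adjusting for a latent factor does not require detecting it or estimating its loadings consistently. The treatment labels of other units supply noisy measurements of the loadings, and the exponential form of the odds allows that noise to be removed on average. The single quantity $\rho_N$ determines when this can be done.

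The analysis has limitations. We assume Gaussian white errors, whereas FMM allow weak dependence. The lower bounds carry over to any larger class, but we have not extended the upper bounds. The estimator is designed to establish the rate. It splits the sample many times, its constants can be very large when $\rho_N$ is small, and we make no claim about efficiency or finite-sample performance. The Wald interval loses an arbitrarily slowly growing factor relative to $N^{-1/2}$. The exact rate between the two thresholds remains open.

## A Appendix

### A.1 Proof of Theorem 3.1

We argue along an arbitrary sequence of members of $\mathcal P_N$, which gives uniformity. Expectations are conditional on the folds already used, and inequalities between random quantities hold with probability tending to one. So that the lemmas also serve in Appendix A.2, we treat two cases together.

- **Case I.** Here $\liminf\rho_N>0$ and $\Phi(t)=e^{t^3}$. The loss is $\ell^{ps}$, or $\ell^{out}$ with $\mathbb E(\hat b'X)^2=O_p(1)$.
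- **Case II.** Here $N^c\rho_N\to\infty$ for all $c>0$, $q\ge2$ is a fixed even integer, and $\Phi(t)=(1+t)^{q+2}$. The loss is $(1-Z)w_q(b)-Zb'X$, where $w_q$ is the degree $q$ Taylor polynomial of $w$ at $b=0$.

Constants $c,C$ depend only on $B$, $\bar r$ and $q$. The letter $K$ denotes a random variable, changing from line to line, with $1\le K=O_p((1+1/\rho_N)^C)$. In Case I it is $O_p(1)$. In Case II it is $o_p(N^a)$ for every $a>0$. In both cases $\Phi(K)$ is again such a variable.

Put $\|b\|^2=\mathbb E(b'X)^2$. The first coordinates of $b$ and $G'b$ agree, so Assumption 3.3 gives
$$c\|b\|\le|b|+|G'b|\le C\|b\| . \tag{A.1}$$
In particular, $b'X$ has sub-Gaussian norm at most $C\|b\|$.

Write $\hat\gamma=G'\hat b$ and $\psi_q(x)=\sum_{j\le q}x^j/j!$. By (3.2), $\mathbb E\ell(b)=L(G'b)$, where $L$ is respectively
$$L^{ps}(\gamma)=\mathbb E[(1-Z)e^{\gamma'u}-Z\gamma'u],$$
$$L^{out}(\theta)=\mathbb E\big[(1-Z)e^{\hat\gamma'u}\{\tfrac12(\theta'u)^2-V\theta'u\}\big],$$
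$$L_q(\gamma)=\mathbb E[(1-Z)\psi_q(\gamma'u)-Z\gamma'u].$$
Each $L$ is convex with a minimiser $\gamma^\circ$, and
$$\{L\le L(0)\}\subset\{|\gamma|\le K\},\qquad K^{-1}I\preceq\nabla^2L(\gamma)\preceq KI\ \text{ for }|\gamma|\le K_0, \tag{A.2}$$
where $K_0$ is any given variable of the same kind as $K$.

To verify (A.2), note that Assumptions 3.3 and 3.5 give $\mathbb E[(1-Z)uu'1\{|u|\le C\}]\succeq cI$ and $\mathbb EZ\ge c$. The Hessian bounds follow from this and sub-Gaussianity, using that $\psi_q''=\psi_{q-2}$ has a positive minimum on $\mathbb R$ for even $q$. The functions $L^{out}$ and $L_q$ are globally strongly convex with $|\nabla L(0)|\le K$, which bounds their sublevel sets. Finally, $\nabla L^{ps}(\beta)=0$, so convexity gives $L^{ps}(\gamma)-L^{ps}(\beta)\ge c|\gamma-\beta|$ for $|\gamma-\beta|\ge1$.

We need three lemmas.

**Lemma A.1.** *(a) $G'G\succeq K^{-1}I$. (b) $\|b\|\le C|G'b|$ for all $b\in\mathcal D_0$, and $|(I-\Pi)G|\le C$.*

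*Proof.* (a) Let $\Lambda$ and $\Xi$ be the $n\times r$ loading matrix and the $n\times T_0$ error matrix of the first fold. Put $E=\Xi'\Lambda(\Lambda'\Lambda)^{-1}$. The columns of $F+E$ are combinations of that fold's histories, so they lie in the range of $Q$. Given $\Lambda$, the rows of $E$ are independent $\mathcal N(0,(\Lambda'\Lambda)^{-1})$ vectors. Hence $|E|^2=O_p(T_0/n)$, and $\Gamma=(F'F)^{-1}F'E$ satisfies $|\Gamma|^2=O_p(1/(ns))=o_p(1)$.

For $x\in\mathbb R^r$, the vector $b=(F+E)(I+\Gamma)^{-1}(F'F)^{-1}x$ satisfies $F'b=x$. Its projection on the range of $F$ is $F(F'F)^{-1}x$, of squared length at most $|x|^2/s$. The remaining component has length at most $2|E||x|/s$. Thus $F'Q$ has a right inverse of squared norm $O_p(1/s+T_0/(ns^2))=O_p(1/\rho_N)$, which proves (a).

(b) The matrix of the second fold is $\mathbf UG'+\mathbf E$. The singular values of $\mathbf U/\sqrt n$ lie in $[c,C]$, and $|\mathbf E|\le3\sqrt n$ because $p\le n+1$. Therefore $|\mathbf UG'b|\ge\sqrt n|b|$ on $\mathcal D_0$, and $|\mathbf UG'b|\le7\sqrt n|b|$ on its orthogonal complement. Now use (A.1). ∎

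By part (b), $\dim\mathcal D_0\le r+1$, so every $\mathcal D_k$ has dimension at most $2\bar r+2$. Put $H=G'(I-\Pi)G$, so that $|H|\le C$, and put $\hat\gamma_k=G'\hat b_k$.

**Lemma A.2.** *Simultaneously for all $b\in\mathcal D_k$,*
$$|\mathbb P_n\ell(b)-L(G'b)|\le Kn^{-1/2}\Phi(\|b\|_n), \tag{A.3}$$
$$L(\hat\gamma_k)+\tfrac12n^{-1/2}\Phi(\|\hat b_k\|/2)^2\le L(G'b)+Kn^{-1/2}\Phi(2\|b\|)^2 . \tag{A.4}$$
*On any event where $\|\hat b_k\|\le K$,*
$$\|D_k\|\le K,\qquad|G'D_k+H\nabla L(\hat\gamma_k)|\le Kn^{-1/2}. \tag{A.5}$$

*Proof.* Take a $\|\cdot\|$-orthonormal basis $(e_j)$ of $\mathcal D_k$, and let $W=(e_j'X)_j$. This vector has bounded dimension, identity second moment matrix and bounded sub-Gaussian norm. Hence $\|b\|/2\le\|b\|_n\le2\|b\|$ on $\mathcal D_k$.

For $b\in\mathcal D_k$ with $\|b\|\le R$, we have $|b'X|\le R|W|$ and $|x'Jb|\le R\|x\|$. Differentiating the loss and applying Hölder's inequality gives, for all $x\in\mathbb R^p$ and $R\ge1$,
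$$\Big(\mathbb E\sup_{b\in\mathcal D_k,\ \|b\|\le R}|x'\nabla\ell(b)|^2\Big)^{1/2}\le K\|x\|\Psi(R),$$
where $\Psi(R)=e^{CR^2}$ in Case I and $\Psi(R)=R^{q-1}$ in Case II. Also $|\ell(0)|\le1$.

A class of functions indexed by a ball of radius $R$ in bounded dimension, with Lipschitz envelope $g$ and bounded by one at the centre, has expected uniform deviation at most $Cn^{-1/2}(1+R\|g\|_{L^2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Apply this on the shells $R-1\le\|b\|\le R$ for $R=1,2,\dots$. Since $\sum_RR\Psi(R)/\Phi((R-1)/2)<\infty$, Markov's inequality gives (A.3). Comparing the penalised criterion at $\hat b_k$ and at $b$, and using $K\Phi\le(K^2+\Phi^2)/2$ and $\Phi\ge1$, gives (A.4).

For (A.5), write $D_k=-(I-\Pi)G\nabla L(\hat\gamma_k)+\zeta$. The fold is new, so $\zeta$ is a centred average. By Lemma A.1(b) and (A.1), $\|(I-\Pi)x\|\le C|x|$. The gradient bound therefore gives $\mathbb E(x'\zeta)^2\le K|x|^2/n$. Summing over the $p\le n+1$ coordinates gives $|\zeta|\le K$. Summing over the columns of $(I-\Pi)G$ gives $|G'\zeta|\le Kn^{-1/2}$, because $\zeta=(I-\Pi)\zeta$. Both claims follow. ∎

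**Lemma A.3.** *The output of the routine satisfies $\|\hat b_{\bar r+1}\|\le K$ and $|\hat\gamma_{\bar r+1}-\gamma^\circ|\le Kn^{-1/4}$.*

*Proof.* Let $\epsilon=n^{-1/4}$ and $\mathcal S_k=G'\mathcal D_k\subset\mathbb R^{r+1}$. Let $\gamma_k$ minimise $L$ on $\mathcal S_k$, and put $d_k=|\gamma_k-\gamma^\circ|$ and $g_k=-\nabla L(\gamma_k)$. By (A.2) and $L(\gamma_{k+1})\le L(\gamma_k)\le L(0)$,
$$g_k\perp\mathcal S_k,\qquad d_k/K\le|g_k|\le Kd_k,\qquad d_{k+1}\le Kd_k .$$
Call $b\in\mathcal D_k$ a preimage of $G'b$, and measure its size by $\|b\|$. We show by induction that at each stage at least one of the following holds.

- **Finished:** some $b\in\mathcal D_k$ has $\|b\|\le K$ and $|G'b-\gamma^\circ|\le K\epsilon$.
- **Continuing:** $\dim\mathcal S_k\ge k$, the point $\gamma_k$ has a preimage of size at most $K$, and each $x\in\mathcal S_k$ has a preimage $b$ with $d_k\|b\|\le K|x|$.

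Stage 0 is continuing, by Lemma A.1(b) and $|\gamma_0|+d_0\le K$. A finished stage is followed by finished stages, since the spaces increase.

Suppose that stage $k$ is continuing. Apply (A.4) with $b$ the preimage of $\gamma_k$. Since $L(\hat\gamma_k)\ge L(\gamma_k)$, we obtain $\|\hat b_k\|\le K$ and $L(\hat\gamma_k)-L(\gamma_k)\le K\epsilon^2$. By (A.2) and $g_k\perp\mathcal S_k$, this implies $|\hat\gamma_k-\gamma_k|\le K\epsilon$. With $v_k=G'D_k$, (A.5) now gives
$$\|D_k\|\le K,\qquad|v_k-Hg_k|\le K\epsilon .$$
Because $g_k\perp\mathcal S_0$, we have $\Pi Gg_k=0$. Hence $g_k'Hg_k=|Gg_k|^2\ge|g_k|^2/K$ by Lemma A.1(a). If $g_k=0$, the stage is finished. Otherwise, for one fixed variable $K_1$ of the same kind as $K$,
$$\operatorname{dist}(v_k,\mathcal S_k)\ge\frac{g_k'v_k}{|g_k|}\ge\frac{d_k}{K_1}-K_1\epsilon,\qquad|v_k|\le K_1(d_k+\epsilon).$$

If $d_k\le2K_1^2\epsilon$, the preimage of $\gamma_k$ shows that the stage is finished. If not, then $\operatorname{dist}(v_k,\mathcal S_k)\ge d_k/(2K_1)$ and $|v_k|\le2K_1d_k$, and the dimension increases by one. Every $x\in\mathcal S_{k+1}$ can be written as $x_0+av_k$ with $x_0\in\mathcal S_k$, where
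$$|a|\le2K_1|x|/d_k,\qquad|x_0|\le(1+4K_1^2)|x| .$$
So $x$ has a preimage of size at most $K|x|/d_k$. Apply this to $x=\gamma_{k+1}-\gamma_k$, whose length is at most $Kd_k$. The factor $d_k$ cancels, and $\gamma_{k+1}$ has a preimage of size at most $K$. Since $d_{k+1}\le Kd_k$, stage $k+1$ is continuing.

If stage $\bar r+1$ is continuing, then $\mathcal S_{\bar r+1}=\mathbb R^{r+1}$ and $\gamma_{\bar r+1}=\gamma^\circ$. That stage is therefore finished in every case. Apply (A.4) with the corresponding $b$, for which $L(G'b)\le L(\gamma^\circ)+K\epsilon^2$. Both claims follow from $L\ge L(\gamma^\circ)$ and (A.2). ∎

We now prove the theorem. Lemma A.3 for $\ell^{ps}$ gives $\|\hat b\|\le K$ and $|\eta|\le Kn^{-1/4}$, where $\eta=\beta-\hat\gamma$. The lemma then applies to $\ell^{out}$. It gives $\|\hat h\|\le K$ and $|\nabla L^{out}(\hat\theta)|\le Kn^{-1/4}$, where $\hat\theta=G'\hat h$.

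Assumptions 3.4 and 3.5 imply $\mathbb E[Zg(u,V(0))]=\mathbb E[(1-Z)e^{\beta'u}g(u,V)]$ for integrable $g$. Together with (3.2), this gives
$$\mathbb E(\varphi-\tau Z)=\mathbb E\big[(1-Z)e^{\hat\gamma'u}(e^{\eta'u}-1)(V-\hat\theta'u)\big].$$
The term linear in $\eta$ is $-\eta'\nabla L^{out}(\hat\theta)$. Since $|e^x-1-x|\le x^2e^{|x|}$, the remainder is at most $K|\eta|^2$. Hence
$$|\mathbb E(\varphi-\tau Z)|\le Kn^{-1/2}. \tag{A.6}$$

Hölder's inequality gives $\mathbb E|\varphi-\tau Z|^3\le K$, and $\mathbb P_mZ\ge c$. Part (a) follows from Chebyshev's inequality.

In part (b), conditioning on $(Z,\lambda,\xi)$ shows that $\operatorname{Var}(\varphi-\tau Z)\ge\mathbb EZ/B\ge c$. The bias (A.6) is $o_p(m^{-1/2})$. The Berry–Esseen theorem, applied conditionally on the earlier folds, gives asymptotic normality of the standardised average. The third moment bound and $\hat\tau-\tau=o_p(1)$ give $\mathbb P_m(\varphi-\hat\tau Z)^2=\operatorname{Var}(\varphi-\tau Z)+o_p(1)$, which justifies the studentisation. ∎

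### A.2 Proof of Theorem 4.1

The lower bounds use moment matching, as in Cai and Low (2011), with a prior on the factor. Take $r=1$, $\lambda_i$ uniform on $[-1,1]$, and $\beta=(0,1)'$. Let $\mu$ be the law of $\lambda_i$ given $Z_i=0$. Let $f$ be the orthogonal polynomial of degree $k\ge1$ for $\mu$, scaled so that $\max_{[-1,1]}|f|=1$.

Under hypothesis $\epsilon\in[0,1]$, let $V_i(1)=0$ and let $V_i(0)$ be a random sign with conditional mean $\epsilon f(\lambda_i)$. The ATT is $-\epsilon a_k$, where $a_k=\mathbb E[f(\lambda)\mid Z=1]$ is a positive multiple of $\int fe^\lambda d\mu$. We have $a_k\ne0$. Indeed, let $\pi$ be the polynomial of degree below $k$ that interpolates $e^\lambda$ at the zeros of $f$. Then $\int fe^\lambda d\mu=\int f(e^\lambda-\pi)d\mu$, and by the interpolation remainder formula the last integrand has constant sign.

Draw $F\sim\mathcal N(0,\nu I_{T_0})$ with $\nu=As/T_0$, for a fixed $A\ge e$. A Chernoff bound gives $\Pr(|F|^2<s)\le\sqrt{e/A}$. Let $P_\epsilon$ be the law of the data, averaged over $F$. If $2\delta<\epsilon|a_k|$, every estimator satisfies
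$$\sup_{\mathcal P_N}\Pr(|\tilde\tau-\tau|>\delta)\ge\tfrac12\{1-\operatorname{TV}(P_0,P_\epsilon)\}-\sqrt{e/A}. \tag{A.7}$$

Put $f_i=(1-Z_i)f(\lambda_i)$. Let $\mathcal F$ be generated by all histories and treatments, and let $\mathcal F_i$ be generated by $\mathcal F$ and $(\lambda_j)_{j\ne i}$.

**Lemma A.4.** *If $\rho_N\le1$, then $\mathbb E\big|\mathbb E[f_i\mid\mathcal F_i]\big|\le C_{k,A}\,\rho_N^{k/4}$.*

*Proof.* Condition on $Z_i=0$ and on the loadings, histories and treatments of the other units. Then $\lambda_i\sim\mu$ and, independently, $F\sim\mathcal N(\bar F,vI)$ with $v\le\nu$.

Put $\omega^2=|\bar F|^2+T_0\nu^2$. Given only the other loadings, $\bar F$ is centred Gaussian with coordinate variance $\nu^2t/(1+\nu t)\le\min(\nu,N\nu^2)$, where $t=\sum_{j\ne i}\lambda_j^2$. Its expected squared length is thus at most $A^2\rho_N$. Also $T_0\nu^2=A^2s^2/T_0\le A^2\rho_N$ when $\rho_N\le1$. Hence $\mathbb E\omega^{k/2}\le C_{k,A}\rho_N^{k/4}$.

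Given $\lambda_i=\lambda$, the density of $Y_i$ relative to $\mathcal N(0,I)$ is $p_\lambda(y)=\mathbb E_F\exp(\lambda F'y-\lambda^2|F|^2/2)$. The conditional expectation of $|\mathbb E[f_i\mid\mathcal F_i]|$ is the Gaussian $L^1$ norm of $\int f(\lambda)p_\lambda\,d\mu(\lambda)$. Call this norm $\Delta$, and note that $\Delta\le1$.

Let $U=F'\tilde F$ for two independent posterior draws. With independent standard Gaussian vectors $g,\tilde g$,
$$U=|\bar F|^2+\sqrt v\,\bar F'(g+\tilde g)+v\,g'\tilde g .$$
So $U$ has sub-exponential norm at most $C\omega$ when $\omega\le1$. For $\omega$ below a small absolute constant, bounding the $L^1$ norm by the $L^2$ norm gives
$$\Delta^2\le\iint f(\lambda)f(\tilde\lambda)\,\mathbb Ee^{\lambda\tilde\lambda U}\,d\mu(\lambda)\,d\mu(\tilde\lambda)\le\mathbb E\big[|U|^ke^{|U|}\big]\le C_k\omega^k .$$
The middle inequality holds because orthogonality removes the Taylor terms of degree below $k$. For larger $\omega$, the bound $\Delta\le C_k\omega^{k/2}$ follows from $\Delta\le1$. Taking expectations proves the lemma. ∎

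*Part (a).* Take $k=1$ and $\epsilon=M_1/\sqrt N$, with $M_1>2M/|a_1|$ fixed. Under $P_0$, the control outcomes are fair signs independent of everything else. The likelihood ratio is the average of $\prod_i(1+\epsilon V_if_i)$ over the law of $(f_i)$ given $\mathcal F$. Let $(\tilde f_i)$ be a conditionally independent copy given $\mathcal F$, and put $R=N^{-1}\sum_if_i\tilde f_i$. Then
$$1+\chi^2(P_\epsilon,P_0)=\mathbb E\prod_i(1+\epsilon^2f_i\tilde f_i)\le\mathbb Ee^{M_1^2R}.$$
For $j\ne i$, the variable $f_j$ is $\mathcal F_i$-measurable and bounded by one. Therefore
$$\mathbb ER^2=N^{-2}\sum_{i,j}\mathbb E\big(\mathbb E[f_if_j\mid\mathcal F]\big)^2\le N^{-1}+\mathbb E\big|\mathbb E[f_1\mid\mathcal F_1]\big|\to0 .$$
Since $|R|\le1$, it follows that $\chi^2\to0$. Apply (A.7) and let $A\to\infty$.

*Part (b).* Take $k>4/c$ and $\epsilon=1$. Pass from $P_0$ to $P_1$ by changing the outcome law of one unit at a time. When unit $i$ is changed, the other outcomes are generated from $\mathcal F_i$ by the same mechanism before and after. That change therefore costs at most $\frac12\mathbb E|\mathbb E[f_i\mid\mathcal F_i]|$ in total variation. Hence $\operatorname{TV}(P_0,P_1)\le C_{k,A}N\rho_N^{k/4}\to0$. Apply (A.7) with $\delta=|a_k|/3$ and let $A\to\infty$.

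*Part (c).* Fix an even $q$. Let $\hat b$ be the output of the routine in Case II, and let $\beta_q$ minimise $L_q$. On a new fold, set
$$\hat\tau_q=\mathbb P_n[ZV-(1-Z)w_q(\hat b)V]\big/\mathbb P_nZ .$$
Lemma A.3 gives $\|\hat b\|\le K$ and $|G'\hat b-\beta_q|\le Kn^{-1/4}=o_p(1)$. The numerator has conditional variance at most $K/n=o_p(1)$. Uniformly over $\mathcal P_N$, it follows that
$$|\hat\tau_q-\tau|\le C_B\big\|e^{\beta'u}-\psi_q(\beta_q'u)\big\|_{L^2}+o_p(1),$$
where $C_B$ does not depend on $q$.

Since $|e^x-\psi_q(x)|\le2^{-q}e^{3|x|}$, we have $\psi_q(\gamma'u)\to e^{\gamma'u}$ in $L^2$ and $L_q(\gamma)\to L^{ps}(\gamma)$ as $q\to\infty$. Both limits are uniform over the class and over bounded $\gamma$. Convexity and the curvature of $L^{ps}$ near $\beta$ then give $\beta_q\to\beta$ uniformly. The first term of the bound thus tends to zero as $q\to\infty$, uniformly in $N$ and over the class. Letting $q=q_N$ grow sufficiently slowly gives a uniformly consistent estimator. ∎

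### A.3 Proof of Proposition 2.1

Let $\mathbb E_0$ denote expectation under pure noise, and let $\mathcal L_{\lambda,F}$ be the likelihood ratio of the pre-treatment panel given $\lambda\in\{\pm1\}^N$ and $F$. For an independent copy $(\tilde\lambda,\tilde F)$, put $S=\lambda'\tilde\lambda$. Then $\mathbb E_0[\mathcal L_{\lambda,F}\mathcal L_{\tilde\lambda,\tilde F}]=\exp(S\,F'\tilde F)$. Averaging over the factors gives
$$\cosh(sS/T_0)^{T_0}\le\exp\{c_0S^2/(2N)\}.$$
A sum of $N$ fair signs satisfies $\mathbb E\exp\{aS^2/(2N)\}\le(1-a)^{-1/2}$ for $0\le a<1$. The averaged likelihood ratio is therefore bounded in $L^2$, which proves (a).

Let $\mathcal M$ be the prior average of $\lambda\lambda'\mathcal L_{\lambda,F}$. The same bounds give
$$N^{-1}\mathbb E(\hat\lambda'\lambda)^2\le\mathbb E_0|\mathcal M|_F\le\big(\mathbb E[S^2e^{c_0S^2/(2N)}]\big)^{1/2}=O(\sqrt N),$$
which proves (b).

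For (c), rescale each vector of PCA loadings to squared length $N$. This leaves the fitted propensity scores unchanged, and the vectors are orthogonal. Under pure noise each is uniform on the sphere, up to sign. With probability tending to one, its entries are then at most $\log N$ and its mean is at most $N^{-1/4}$ in absolute value. By (a), the same holds in the example.

Given the loadings and histories, the $Z_i$ are independent with mean $\frac12+\frac12\tanh(\frac12)\lambda_i$. By (b), the average logistic score at zero is $O_p(N^{-1/4})$, with or without an intercept. The average information matrix is bounded below on the ball of radius $1/\log N$. By concavity, the fitted coefficients are $O_p(N^{-1/4})$. All fitted odds are therefore $1+o_p(1)$, uniformly in $i$. The estimator converges to $\mathbb E[\lambda_i\mid Z_i=1]-\mathbb E[\lambda_i\mid Z_i=0]=2\tanh(1/2)$. ∎
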